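\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Almost Sure Convergence of a Tangential Low-rank ADI Algorithm to the Stabilizing Solution of Discrete-time Non-symmetric Algebraic Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zulfiqar's low-rank alternating direction implicit (ADI) algorithm for discrete-time non-symmetric algebraic Riccati equations (DTNAREs) produces stabilizing solutions of reduced equations. This paper treats the full equation, assuming that it has a stabilizing solution. An integer $d$, the defect, is attached to the equation. If $d>0$, which can happen with stable state matrices, no choice of shifts brings the ADI iterates close to the stabilizing solution. The pole-placement and residual theorem of the algorithm is therefore extended to rank-one tangential steps. Under stabilizability and detectability, and for conjugate left and right shifts bounded away from the unit circle, $d$ tangential steps are necessary for convergence and $d$ random ones are almost surely sufficient. The defect need not be known. With $\lfloor k^{1/3}\rfloor$ random tangential steps among $k$ ordinary ones, the iterates are almost surely well defined and stabilizing for large $k$, and they converge linearly. The dual Riccati equation need not be solvable, and the bound on the residual rank is unchanged. Stabilizability and detectability can also be dropped, at the price of a fixed increase in that bound. All results refer to exact arithmetic.
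\end{abstract}

\end{frontmatter}

\section{Introduction}
When the players of an infinite-horizon linear-quadratic game fix their strategies from the initial state alone, the Nash equilibrium is described by coupled Riccati equations. Stacking these equations gives one Riccati equation without symmetry or definiteness \cite{AFIJ}. In discrete time, its stabilizing solution can be read off from a deflating subspace of a matrix pencil \cite{JOAS}, which is affordable only in small dimensions. For large dimensions, a low-rank alternating direction implicit (ADI) algorithm was recently proposed by Zulfiqar \cite{Z}. The question addressed here is how such an iteration can be made to reach the stabilizing solution.

The discrete-time non-symmetric algebraic Riccati equation (DTNARE) under study is
\begin{equation}
AX\hat A-EX\hat E-AX\hat B(R+CX\hat B)^{-1}CX\hat A+B\hat C=0,\label{dtnare}
\end{equation}
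with $A,E\in\mathbb R^{n\times n}$, $\hat A,\hat E\in\mathbb R^{\hat n\times\hat n}$, $B\in\mathbb R^{n\times m}$, $\hat C\in\mathbb R^{m\times\hat n}$, $C\in\mathbb R^{p\times n}$, $\hat B\in\mathbb R^{\hat n\times p}$, and $R\in\mathbb R^{p\times p}$. Here $E$, $\hat E$, and $R$ are invertible, and typically $m,p\ll n,\hat n$.

Replacing $A,B,\hat A,\hat C$ by $E^{-1}A,E^{-1}B,\hat A\hat E^{-1},\hat C\hat E^{-1}$ leaves the solutions unchanged, so $E=I$ and $\hat E=I$ from now on. With $N=\hat BR^{-1}C$, the matrix $R+CX\hat B$ is invertible exactly when $I+NX$ is, and \eqref{dtnare} reads
\begin{equation}
\mathcal R(X):=AX(I+NX)^{-1}\hat A-X+B\hat C=0.\label{ric}
\end{equation}
The closed-loop matrices are
\begin{equation}
A_{cl}(X)=A(I+XN)^{-1},\qquad \hat A_{cl}(X)=(I+NX)^{-1}\hat A .
\end{equation}
A matrix $X$ is \emph{stabilizing} if both are Schur stable. Two solutions satisfy $X_1-X_2=A_{cl}(X_1)(X_1-X_2)\hat A_{cl}(X_2)$, so there is at most one stabilizing solution. It is denoted by $X_\star$. Throughout, $\|\cdot\|$ is the spectral norm, $\sigma_i$ the $i$th largest singular value, and $\Lambda$ the spectrum.

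\section{Main Work}
For symmetric continuous-time Riccati equations, low-rank ADI iterations and their convergence are studied in \cite{LS,MOR,BBKS,BF}. Extensions exist for non-symmetric continuous-time equations \cite{GL,ZN}, symmetric discrete-time equations \cite{ZD}, and DTNAREs \cite{Z}. The main theorem of \cite{Z} (Theorem 2.1, or Theorem 3.1 in the revised version) assumes that the iteration has not broken down. It shows that the middle factor of the iterate is the stabilizing solution of a \emph{reduced} DTNARE and that the residual has rank at most $m$. It does not relate the iterate to $X_\star$.

The closest convergence result is due to Guo and Liang \cite[Theorem 2.2]{GL}. They convert a non-symmetric continuous-time equation into the form \eqref{ric}. For almost every suitable fixed pair of shifts, they prove absence of breakdown, an exact error formula, and linear convergence. Their theorem requires the \emph{dual} equation to have a stabilizing solution as well. A similar second condition is familiar from the finite section method for block Toeplitz operators \cite{GF}, and this analogy motivated the present work.

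The second condition is removed here by means of tangential steps, which append one column to each factor instead of $m$ columns. Such steps were introduced for Lyapunov equations in \cite{WPL}, and developed further in \cite{SW}, to keep the factors small. For DTNAREs they also change the set of solutions that the iteration can reach.

\subsection{A Low-rank ADI Solver with Tangential Steps}
Let $F,\hat F\in\mathbb C^{\kappa\times\kappa}$ be invertible and Schur stable, and let $U\in\mathbb C^{m\times\kappa}$ and $\hat U\in\mathbb C^{\kappa\times m}$. Assume that $I-fA$ and $I-\hat f\hat A$ are invertible for all $f\in\Lambda(F)$ and $\hat f\in\Lambda(\hat F)$. Then the equations
\begin{equation}
V=AVF+BU,\qquad W=\hat FW\hat A+\hat U\hat C,\qquad Q=\hat FQF+\hat UU+\hat FWNVF\label{VWQ}
\end{equation}
determine $V$, $W$, and $Q$ uniquely. If $Q$ is invertible, the associated iterate is
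\begin{equation}
X=VQ^{-1}W .\label{iterate}
\end{equation}
It is called \emph{regular} if both $Q$ and $I+NX$ are invertible.

The method has two kinds of steps.
\begin{enumerate}
\item The $i$th \emph{block step} uses ADI shifts $\alpha_i,\beta_i$ outside the closed unit disc, through the numbers $f_i=-1/\alpha_i$ and $\hat f_i=-1/\beta_i$.
\item The $l$th \emph{tangential step} uses nonzero numbers $g_l,\hat g_l$ in the open unit disc, a nonzero column $u_l\in\mathbb C^{m}$, and a nonzero row $\hat u_l\in\mathbb C^{1\times m}$.
\end{enumerate}
Let $J(f_1,\dots,f_k)$ be the upper bidiagonal matrix with diagonal $f_1,\dots,f_k$ and unit superdiagonal. After $k$ block steps and $j$ tangential steps, $\kappa=km+j$ and
\begin{equation}
\begin{aligned}
F&=\operatorname{diag}\big(J(f_1,\dots,f_k)\otimes I_m,\;g_1,\dots,g_j\big),&
U&=\begin{bmatrix}I_m&0&\cdots&0&u_1&\cdots&u_j\end{bmatrix},\\
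\hat F^\top&=\operatorname{diag}\big(J(\hat f_1,\dots,\hat f_k)\otimes I_m,\;\hat g_1,\dots,\hat g_j\big),&
\hat U^\top&=\begin{bmatrix}I_m&0&\cdots&0&\hat u_1^\top&\cdots&\hat u_j^\top\end{bmatrix}.
\end{aligned}\label{data}
\end{equation}
The resulting matrices carry the subscript $k,j$ when needed, and $X_{0,0}=0$. The parameters are always assumed \emph{admissible}. This means that the invertibility assumption before \eqref{VWQ} holds, that the $g_l$ differ from one another and from the $f_i$, and that the $\hat g_l$ differ from one another and from the $\hat f_i$. Block shifts may be repeated.

Put $\pi_k(z)=\prod_{i\le k}(1-f_iz)$ and $\hat\pi_k(z)=\prod_{i\le k}(1-\hat f_iz)$. The columns of $U(I-zF)^{-1}$ are those of $z^{i-1}I_m/\pi_i(z)$, $i\le k$, followed by $u_l/(1-g_lz)$, $l\le j$. They are linearly independent functions, so $(F,U)$ is observable. They span
\begin{equation}
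\big\{q/\pi_k:\ q\in\mathbb C^m[z],\ \deg q<k\big\}\oplus\operatorname{span}\big\{u_l/(1-g_lz):\ l\le j\big\}.\label{space}
\end{equation}
The same applies to $(\hat F^\top,\hat U^\top)$. Observable pairs with the same function space are similar, and similarity changes neither $X$ nor its regularity. Thus the order of the steps is immaterial. Also, $X_{k,j}$ is real if the tangential parameters are real and both lists of block shifts are closed under conjugation.

For admissible shifts, and as long as it does not break down, the algorithm of \cite{Z} computes $X_{k,0}$; see Part A of the Appendix. The case $j=0$ of the following theorem is therefore due to \cite{Z}. The theorem shows that tangential steps preserve the structure established there.

\begin{theorem}\label{th1}
Let the iterate \eqref{iterate} be regular, and set
\begin{gather*}
B_r=Q^{-1}\hat U,\quad \hat C_r=UQ^{-1},\quad N_r=WNV,\quad A_r=(I-B_rU)F^{-1},\quad \hat A_r=\hat F^{-1}(I-\hat U\hat C_r),\\
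B_\perp=B-VB_r,\qquad \hat C_\perp=\hat C-\hat C_rW,\qquad M=I_m-UQ^{-1}\hat U .
\end{gather*}
\begin{enumerate}
\item $Q^{-1}$ is the stabilizing solution of \eqref{ric} with the reduced coefficients $A_r,B_r,\hat A_r,\hat C_r,N_r$. Its closed-loop matrices are $Q^{-1}\hat FQ$ and $QFQ^{-1}$.
\item $M$ is invertible and $\mathcal R(X)=B_\perp M^{-1}\hat C_\perp$. In particular, the residual has rank at most $m$.
\item $AV-VA_r+B_\perp UF^{-1}=0$ and $W\hat A-\hat A_rW+\hat F^{-1}\hat U\hat C_\perp=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Part A of the Appendix.
\end{proof}

\subsection{Convergence to the Stabilizing Solution}
Suppose that $X_\star$ exists. Put $A_\star=A_{cl}(X_\star)$, $\hat A_\star=\hat A_{cl}(X_\star)$, and $N_\star=(I+NX_\star)^{-1}N$. Let $\rho<1$ be the larger of the spectral radii of $A_\star$ and $\hat A_\star$. Define $Y$ and the \emph{defect} $d$ by
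\begin{equation}
Y=\hat A_\star YA_\star+N_\star,\qquad d=\dim\ker(I-YX_\star).\label{defect}
\end{equation}
The block shifts enter the error through the functions
\[
r_k(z)=\prod_{i=1}^k\frac{z-\hat f_i}{1-f_iz},\qquad \hat r_k(z)=\prod_{i=1}^k\frac{z-f_i}{1-\hat f_iz}.
\]
The pair $(A,B)$ is \emph{stabilizable} if no nonzero row $y$ satisfies $yA=\lambda y$ and $yB=0$ with $|\lambda|\ge1$. The pair $(\hat A,\hat C)$ is \emph{detectable} if $(\hat A^\top,\hat C^\top)$ is stabilizable. The tangential steps are called \emph{random} if all $g_l,\hat g_l$ are uniform on $[\frac14,\frac34]$, all entries of $u_l,\hat u_l$ are uniform on $[-1,1]$, and all these variables are independent.

The main result follows.

\begin{theorem}\label{th2}
Suppose that \eqref{ric} has a stabilizing solution $X_\star$, and let $d$ be the defect.
\begin{enumerate}
\item If $j<d$, then for every $k$ and all admissible parameters with $Q_{k,j}$ invertible,
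\[
\|X_\star-X_{k,j}\|\ge\sigma_{d-j}(X_\star-X_{k,j})\ge 1/\|Y\| .
\]
\end{enumerate}
Suppose in addition that $(A,B)$ is stabilizable, $(\hat A,\hat C)$ is detectable, and the tangential steps are random. With probability one there are a constant $c<\infty$ and matrices $Z_j$, $j\ge d$, depending only on the coefficients and the tangential parameters, such that
\begin{equation}
\|Z_j\|\le\exp\big(c\,(j+1)^2\log(j+2)\big)\label{growth}
\end{equation}
and the next two statements hold simultaneously for all admissible block shifts.
\begin{enumerate}\setcounter{enumi}{1}
\item Let $j\ge d$ and $Z_{k,j}=r_k(A_\star)Z_j\hat r_k(\hat A_\star)$. If $\|Y\|\,\|Z_{k,j}\|<1$, then $Q_{k,j}$ is invertible and
\begin{equation}
X_\star-X_{k,j}=Z_{k,j}(I+YZ_{k,j})^{-1}.\label{error}
\end{equation}
\item Let $|f_i|\le\delta<1$ for all $i$, and let $\hat f_i-\overline{f_i}\to0$. Let $j_k\ge d$ for all large $k$, with $j_k^2\log(j_k+2)=o(k)$. Then $X_{k,j_k}$ is regular and stabilizing for all large $k$, and
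\begin{equation}
\limsup_{k\to\infty}\|X_\star-X_{k,j_k}\|^{1/k}\le\Big(\frac{\rho+\delta}{1+\rho\delta}\Big)^2<1 .\label{rate}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Parts B--E of the Appendix.
\end{proof}

Statement 1 with $j=0$ shows that the algorithm of \cite{Z} cannot converge to $X_\star$ when $d>0$, however its shifts are generated. Statement 3 with $j_k=d$ shows that the threshold $d$ is exact. The choice $j_k=\lfloor k^{1/3}\rfloor$ needs no knowledge of $d$ and has the same rate bound. In both cases, the invertibility assumptions of Theorem \ref{th1} become conclusions for large $k$. The condition on the shifts covers $\beta_i=\overline{\alpha_i}$ with $\inf_i|\alpha_i|>1$. After reordering, this includes the choice $\alpha_i=\beta_i$ in conjugate pairs that is recommended in \cite{Z}.

Statement 1 with $k=j=0$ gives $\sigma_d(X_\star)\ge1/\|Y\|$ when $d>0$. Hence $d$ never exceeds the rank of an approximation of $X_\star$ with error below $1/\|Y\|$. Starting from a nonzero guess is another conceivable remedy, but a guess of rank $d$ presupposes knowledge of $d$, and its residual rank is in general bounded only by $m+2d$.

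A stabilizing solution of the dual equation forces $d=0$, as shown in Part F of the Appendix. For $j=d=0$, formula \eqref{error} is a multi-shift counterpart of the formula in \cite{GL}, and no novelty is claimed for that case. The new content is the case $d>0$ and the bound \eqref{growth}, which allows the number of tangential steps to grow indefinitely.

The two remaining assumptions depend on the factorization $B\hat C$, and can be removed by changing it. Let $\gamma$ be at least the largest dimension of the spaces $\{y:yA=\lambda y,\ yB=0\}$, $|\lambda|\ge1$. Define $\hat\gamma$ in the same way from $(\hat A^\top,\hat C^\top)$. For example, $\gamma=\hat\gamma=1$ suffices if the eigenvalues of $A$ and $\hat A$ with $|\lambda|\ge1$ are simple. Draw $B_0\in\mathbb R^{n\times\gamma}$ and $\hat C_0\in\mathbb R^{\hat\gamma\times\hat n}$ with independent standard normal entries, independently of the tangential parameters, and replace
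\begin{equation}
B\leftarrow\begin{bmatrix}B&B_0&0\end{bmatrix},\qquad \hat C\leftarrow\begin{bmatrix}\hat C\\0\\\hat C_0\end{bmatrix}.\label{pad}
\end{equation}
The product $B\hat C$, and hence the equation, is unchanged.

\begin{corollary}\label{cor}
Suppose only that $X_\star$ exists. Apply \eqref{pad}, and use random tangential steps with $j_k=\lfloor k^{1/3}\rfloor$ and admissible block shifts as in statement 3 of Theorem \ref{th2}. With probability one, $X_{k,j_k}$ is regular and stabilizing for all large $k$, its residual has rank at most $m+\gamma+\hat\gamma$, and \eqref{rate} holds.

Without \eqref{pad}, no sequence of iterates \eqref{iterate} converges to $X_\star$ unless $(A,B)$ is stabilizable and $(\hat A,\hat C)$ is detectable.
\end{corollary}

Theorem \ref{th2} allows finitely many irregular iterates. An arbitrarily small random perturbation of the block shifts removes them.

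\begin{proposition}\label{prop}
Suppose that $X_\star$ exists. Assume that the parameters of each step, whether $(f_i,\hat f_i)$ or $(g_l,\hat g_l,u_l,\hat u_l)$, have a joint real or complex Lebesgue density conditionally on all earlier steps. Then, with probability one, every iterate is regular.
\end{proposition}
\begin{proof}[Proof of Corollary \ref{cor} and Proposition \ref{prop}]
See Part F of the Appendix.
\end{proof}

\subsection{Algorithm}
Algorithm \ref{alg} builds the solution of \eqref{VWQ} step by step. When the columns are kept in chronological order, $F$ is upper triangular and $\hat F$ is lower triangular. Each step then only borders $Q$, and the new entries follow by substitution. No inverse of $Q$ is needed to continue, so an irregular iterate does not stop the method. If all successive matrices $Q$ are invertible, their block LDU factorization gives a block-diagonal middle factor, as in \cite{Z}. In terms of the original coefficients, every large solve involves $E-fA$ or $\hat E-\hat f\hat A$ for a scalar $f$ or $\hat f$.

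\begin{algorithm}[!h]
\caption{Low-rank ADI with random tangential steps}\label{alg}
\DontPrintSemicolon
\KwIn{Coefficients of \eqref{ric}; block shifts $\alpha_k,\beta_k$, $k=1,\dots,k_{\max}$.}
\KwOut{Factors $V,Q,W$ of the iterate $VQ^{-1}W$.}
Apply \eqref{pad} unless stabilizability and detectability are known. Set $V=W=Q=[\;]$ and $j=0$.\;
\For{$k=1,\dots,k_{\max}$}{
Solve $(I-f_kA)v_k=Av_{k-1}$ and $w_k(I-\hat f_k\hat A)=w_{k-1}\hat A$, with right-hand sides $B$ and $\hat C$ when $k=1$.\;
Append $v_k$ to $V$ and $w_k$ to $W$, and border $Q$ using \eqref{VWQ}.\;
\If{$j<\lfloor k^{1/3}\rfloor$}{
Set $j\gets j+1$ and draw $g_j,\hat g_j,u_j,\hat u_j$.\;
Append $(I-g_jA)^{-1}Bu_j$ to $V$ and $\hat u_j\hat C(I-\hat g_j\hat A)^{-1}$ to $W$, and border $Q$ using \eqref{VWQ}.\;
}}
\end{algorithm}

The residual can be monitored through Theorem \ref{th1}. A small residual alone does not certify that an iterate is stabilizing, as the first example below shows.

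\section{Numerical Results}
The examples in this section are exact and can be checked by hand.

\subsection{Example 1}
Let $C=\hat C=R=I_2$ and
\[
A=\begin{bmatrix}-0.15&0\\0&0.6\end{bmatrix},\quad
\hat A=\begin{bmatrix}0.6&0\\0&-0.15\end{bmatrix},\quad
B=\begin{bmatrix}1.3&0.375\\0&1.3\end{bmatrix},\quad
\hat B=N=\begin{bmatrix}-0.7&1.5\\0&-0.7\end{bmatrix}.
\]
Both $A$ and $\hat A$ are Schur stable. Substitution into \eqref{ric} and \eqref{defect} confirms that
\[
X_\star=\frac14\begin{bmatrix}5&1\\1&5\end{bmatrix},\quad
A_\star=\frac1{24}\begin{bmatrix}-5&17\\7&5\end{bmatrix},\quad
\hat A_\star=\frac1{24}\begin{bmatrix}5&17\\7&-5\end{bmatrix},\quad
Y=\begin{bmatrix}0&4\\0&0\end{bmatrix}.
\]
Here $A_\star^2=\hat A_\star^2=\frac14I$. The matrix $I-YX_\star=\left[\begin{smallmatrix}0&-5\\0&1\end{smallmatrix}\right]$ has rank one, so $d=1$. Every iterate without tangential steps therefore has error at least $\frac14$.

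Take the initial shifts $\alpha_1=\beta_1=2$ used in \cite{Z}. Then
\[
X_{1,0}=\tfrac34\Big[(I+\tfrac12\hat A)B^{-1}(I+\tfrac12A)+\tfrac14N\Big]^{-1}=I,\qquad
\mathcal R(I)=0,\qquad
A_{cl}(I)=\begin{bmatrix}-1/2&5/2\\0&2\end{bmatrix}.
\]
The algorithm of \cite{Z} thus stops after one step with zero residual. All reduced closed-loop poles equal $-\frac12$, but the full closed loop has the pole $2$. By continuity, for every positive tolerance it also stops at a non-stabilizing matrix for all sufficiently close coefficients.

Now add one random tangential step and the block step $\alpha_2=\beta_2=-2$. Since $r_2(A_\star)=0$, formula \eqref{error} gives $X_{2,1}=X_\star$ with probability one.

\subsection{Example 2}
For $\nu\ge2$, form from the matrices of Example 1 the coefficients
\[
\mathbf A=\begin{bmatrix}0&A\\I_{2\nu-2}&0\end{bmatrix},\quad
\hat{\mathbf A}=\begin{bmatrix}0&I_{2\nu-2}\\\hat A&0\end{bmatrix},\quad
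\mathbf B=\begin{bmatrix}B\\0\end{bmatrix},\quad
\hat{\mathbf C}=\begin{bmatrix}I_2&0\end{bmatrix},\quad
\mathbf N=\begin{bmatrix}0&0\\0&N\end{bmatrix}.
\]
The matrix $I_\nu\otimes X_\star$ solves the resulting equation. Its closed-loop matrices are obtained by replacing $A,\hat A$ with $A_\star,\hat A_\star$ in $\mathbf A,\hat{\mathbf A}$. Their $\nu$th powers are $I_\nu\otimes A_\star$ and $I_\nu\otimes\hat A_\star$, so the solution is stabilizing. The Stein equation in \eqref{defect} is solved by $I_\nu\otimes Y$, and the defect is $\nu$. Hence no fixed number of tangential steps suffices for all equations, even with $m=p=2$ and stable state matrices.

\section{Conclusion}
Pole placement for the reduced equations does not ensure that low-rank ADI approaches the stabilizing solution of a DTNARE. The obstruction is measured by the defect, which block steps cannot lower. Under stabilizability and detectability, each random tangential step almost surely lowers it by one until it vanishes. With the padding \eqref{pad} and conjugate shifts bounded away from the unit circle, the resulting algorithm converges almost surely and linearly whenever the stabilizing solution exists. The constant in \eqref{growth} is random and depends on the problem, so the length of the transient is not bounded uniformly. Rounding errors and large-scale performance have not been examined.

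\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{th1} and relation to the block algorithm}
Put $\Sigma=Q+N_r$. Since $\det\Sigma=\det Q\,\det(I+NX)$, this matrix is invertible. The last equation in \eqref{VWQ} says that
\[
\hat F\Sigma F=Q-\hat UU .
\]
Hence $Q-\hat UU$ is invertible, and so is $M$. Moreover,
\[
A_r=Q^{-1}\hat F\Sigma,\qquad \hat A_r=\Sigma FQ^{-1},\qquad Q^{-1}(I+N_rQ^{-1})^{-1}=\Sigma^{-1}.
\]
It follows that $A_r\Sigma^{-1}\hat A_r=Q^{-1}(Q-\hat UU)Q^{-1}=Q^{-1}-B_r\hat C_r$, which is the reduced equation. Its closed-loop matrices are $A_r\Sigma^{-1}Q=Q^{-1}\hat FQ$ and $Q\Sigma^{-1}\hat A_r=QFQ^{-1}$. This proves statement 1.

Next, $X(I+NX)^{-1}=V\Sigma^{-1}W$. Using $AVF=V-BU$ and $\hat FW\hat A=W-\hat U\hat C$, one obtains
\[
\mathcal R(X)+X=B\hat C+(V-BU)(Q-\hat UU)^{-1}(W-\hat U\hat C)
=\begin{bmatrix}V&B\end{bmatrix}\begin{bmatrix}Q&\hat U\\U&I\end{bmatrix}^{-1}\begin{bmatrix}W\\\hat C\end{bmatrix}.
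\]
Inverting the block matrix with pivot $Q$ turns the right-hand side into $X+B_\perp M^{-1}\hat C_\perp$. This proves statement 2. After multiplication by $F$ on the right and by $\hat F$ on the left, respectively, the identities of statement 3 reduce to the first two equations in \eqref{VWQ}. \qed

\medskip
After $k$ shifts, the iterate $V\tilde X\hat W^\top$ of \cite{Z} satisfies
\[
AV-VS_v+BL=0,\quad \hat A^\top\hat W-\hat WS_w+\hat C^\top L=0,\quad
S_w^\top\tilde X^{-1}S_v-\tilde X^{-1}=L^\top L+\hat W^\top NV .
\]
The matrices $S_v,S_w$ have order $km$, and their block triangular form gives $\prod_i(S_v+\alpha_iI)=\prod_i(S_w+\beta_iI)=0$. These equations are \eqref{VWQ} with
\[
F=S_v^{-1},\quad U=LF,\quad \hat F=S_w^{-\top},\quad \hat U=\hat FL^\top,\quad W=\hat W^\top,\quad Q=\tilde X^{-1}.
\]
If $F\xi=f\xi$ and $U\xi=0$, then \eqref{VWQ} gives first $V\xi=0$ and then $Q\xi=0$, so $\xi=0$. Thus $(F,U)$ is observable. Since $\prod_i(F-f_iI)=0$, the $km$ independent columns of $U(I-zF)^{-1}$ lie in the space \eqref{space} with $j=0$, and hence span it. The same holds on the other side, so the iterate is $X_{k,0}$.

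\subsection*{B. A bordered matrix}
In Parts B--D, the matrix $Q$ is not assumed invertible. For the data \eqref{data}, define the following matrices acting on vectors $\omega=(t,\xi)\in\mathbb C^{\hat n}\times\mathbb C^\kappa$:
\begin{gather*}
T=\begin{bmatrix}\hat A&-NVF\\0&F\end{bmatrix},\qquad H=\begin{bmatrix}\hat C&-U\end{bmatrix},\qquad \Gamma=\begin{bmatrix}W&-Q\end{bmatrix},\\
P_x=\begin{bmatrix}X_\star&-V\end{bmatrix},\qquad P_y=\begin{bmatrix}I&0\end{bmatrix}-YP_x .
\end{gather*}
They satisfy
\begin{align}
\Gamma&=\hat F\Gamma T+\hat UH,\label{idG}\\
P_x&=A_\star P_xT+BH,\label{idx}\\
P_yT&=\hat A_\star P_y+\hat A_\star YBH.\label{idy}
\end{align}
Indeed, \eqref{idG} restates the last two equations in \eqref{VWQ}. For the others, note that
\[
P_xT=\begin{bmatrix}X_\star\hat A&-(I+X_\star N)VF\end{bmatrix}.
\]
Equation \eqref{ric} gives $A_\star X_\star\hat A=X_\star-B\hat C$, and together with $AVF=V-BU$ this yields \eqref{idx}. Further, $N_\star X_\star\hat A=\hat A-\hat A_\star$ and $N_\star(I+X_\star N)=N$, so
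\[
\begin{bmatrix}I&0\end{bmatrix}T=\hat A_\star\begin{bmatrix}I&0\end{bmatrix}+N_\star P_xT .
\]
Subtracting $YP_xT$, and using $N_\star-Y=-\hat A_\star YA_\star$ and \eqref{idx}, gives \eqref{idy}. Of the assumptions on the data, \eqref{idx} and \eqref{idy} use only $V=AVF+BU$.

Now define the square matrix
\[
\mathcal M=\begin{bmatrix}-Y&I_{\hat n}&0\\I_n&-X_\star&V\\0&W&-Q\end{bmatrix}.
\]
It maps $(x,\omega)$ to $(t-Yx,\ x-P_x\omega,\ \Gamma\omega)$. Therefore
\begin{equation}
\ker\mathcal M=\{(P_x\omega,\omega):\omega\in\mathcal K\},\qquad \mathcal K:=\ker P_y\cap\ker\Gamma .\label{ker}
\end{equation}
In particular, $\dim\mathcal K_{0,0}=d$. If $\mathcal M$ is invertible and $Z$ is the leading $n\times\hat n$ block of $\mathcal M^{-1}$, then
\begin{equation}
P_x\omega=ZP_y\omega\qquad\text{for all }\omega\in\ker\Gamma.\label{graph}
\end{equation}
If $Q$ is invertible, then $\ker\Gamma$ consists of the vectors $\omega=(t,Q^{-1}Wt)$, and for these
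\begin{equation}
P_x\omega=(X_\star-X)t,\qquad P_y\omega=\big(I-Y(X_\star-X)\big)t.\label{Qinv}
\end{equation}

Transposing \eqref{ric} replaces $(A,B,\hat A,\hat C,N)$ by $(\hat A^\top,\hat C^\top,A^\top,B^\top,N^\top)$. With the data $(\hat F^\top,\hat U^\top,F^\top,U^\top)$, the matrices $X_\star,Y,V,W,Q$ become $X_\star^\top,Y^\top,W^\top,V^\top,Q^\top$. Thus the bordered matrix of the transposed problem is $\mathcal M^\top$.

\begin{lemma}\label{lem1}
Let $T\zeta=\lambda\zeta$, $H\zeta=0$, and $P_y\zeta=0$. If $|\lambda|<1$, or if $(\hat A,\hat C)$ is detectable, then $\zeta=0$.
\end{lemma}
\begin{proof}
Write $\zeta=(t,\xi)$, so that $F\xi=\lambda\xi$. Suppose $|\lambda|<1$. By \eqref{idx}, $P_x\zeta=\lambda A_\star P_x\zeta$, so $P_x\zeta=0$. Hence $t=P_y\zeta+YP_x\zeta=0$ and $U\xi=0$, and observability gives $\xi=0$. If $|\lambda|\ge1$, then $\xi=0$ because $F$ is stable. Then $\hat At=\lambda t$ and $\hat Ct=0$, and detectability gives $t=0$.
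\end{proof}

\begin{lemma}\label{lem2}
The determinant of $\Phi(f)=I_m+\hat C(I-f^{-1}\hat A)^{-1}N(I-fA)^{-1}B$ does not vanish identically.
\end{lemma}
\begin{proof}
Take $|f|=1$ such that both inverses exist, and suppose $\Phi(f)u=0$. Put $v=(I-fA)^{-1}Bu$ and $t=-(I-f^{-1}\hat A)^{-1}Nv$. With $F=f$, $U=u$, and $V=v$, the vector $\omega=(t,1)$ satisfies $T\omega=f\omega$ and $H\omega=-\Phi(f)u=0$. By \eqref{idx} and \eqref{idy},
\[
P_x\omega=fA_\star P_x\omega,\qquad fP_y\omega=\hat A_\star P_y\omega .
\]
Both vectors vanish by stability. Hence $t=0$ and $u=\hat Ct=0$.
\end{proof}

\subsection*{C. The effect of block steps}
\begin{lemma}\label{lem3}
For all admissible parameters, the following hold.
\begin{enumerate}
\item[(a)] Let $\mathcal M_{0,j}$ be invertible, and let $Z_j$ be the leading $n\times\hat n$ block of its inverse. Then $\mathcal K_{k,j}=\{0\}$, and $P_x\omega=r_k(A_\star)Z_j\hat r_k(\hat A_\star)P_y\omega$ for all $\omega\in\ker\Gamma_{k,j}$.
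\item[(b)] $\dim\mathcal K_{k,j}\ge d-j$.
\end{enumerate}
\end{lemma}
\begin{proof}
By admissibility, $I-\hat f_iT$ and $I-\hat g_lT$ are invertible. Solving \eqref{idG} row by row shows that the block rows of $\Gamma$ are
\begin{equation}
HT^{i-1}\hat\pi_i(T)^{-1}\quad(i\le k),\qquad \hat u_lH(I-\hat g_lT)^{-1}\quad(l\le j).\label{rows}
\end{equation}
The functions $z^{i-1}/\hat\pi_i(z)$ form a basis of $\mathcal H=\{q/\hat\pi_k:\deg q<k\}$. Fix $\omega\in\ker\Gamma_{k,j}$. Then $Hh(T)\omega=0$ for every $h\in\mathcal H$.

\emph{Step 1: transport of $P_x\omega$ and $P_y\omega$.} Put $\omega_i=\hat r_i(T)\omega$, with $\omega_0=\omega$, and $\zeta_i=(I-\hat f_iT)^{-1}\omega_{i-1}$. For $1\le i\le k$, the function $\hat r_{i-1}(z)/(1-\hat f_iz)$ belongs to $\mathcal H$. Hence
\[
H\zeta_i=0,\qquad \omega_{i-1}=(I-\hat f_iT)\zeta_i,\qquad \omega_i=(T-f_iI)\zeta_i .
\]
Identities \eqref{idx} and \eqref{idy} now give
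\begin{align*}
P_x\omega_{i-1}&=(A_\star-\hat f_iI)P_xT\zeta_i,& P_x\omega_i&=(I-f_iA_\star)P_xT\zeta_i,\\
P_y\omega_{i-1}&=(I-\hat f_i\hat A_\star)P_y\zeta_i,& P_y\omega_i&=(\hat A_\star-f_iI)P_y\zeta_i .
\end{align*}
Consequently,
\begin{equation}
P_x\omega=r_i(A_\star)P_x\omega_i,\qquad P_y\omega_i=\hat r_i(\hat A_\star)P_y\omega\qquad(i\le k).\label{transport}
\end{equation}

\emph{Step 2: $\omega_k\in\ker\Gamma_{0,j}$.} The second component of $\omega_k$ is $\hat r_k(F)\xi$. Its first $km$ entries vanish by the Cayley--Hamilton theorem. Vectors with this property form a $T$-invariant subspace, on which $T,H,P_x,P_y$ restrict to the matrices of the data $(0,j)$. Furthermore,
\[
\frac{\hat r_k(z)-\hat r_k(1/\hat g_l)}{1-\hat g_lz}\in\mathcal H .
\]
Thus $\hat u_lH(I-\hat g_lT)^{-1}\omega_k=\hat r_k(1/\hat g_l)\,\hat u_lH(I-\hat g_lT)^{-1}\omega=0$ for each $l$, and the claim follows from \eqref{rows}.

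\emph{Step 3: if $P_y\omega=0$ and $\omega_k=0$, then $\omega=0$.} By \eqref{transport}, $P_y\omega_i=0$ for all $i$. Suppose that $\omega_i=0$ for some $i\ge1$. Then $T\zeta_i=f_i\zeta_i$ and $\omega_{i-1}=(1-f_i\hat f_i)\zeta_i$, so $P_y\zeta_i=0$. Lemma \ref{lem1} gives $\zeta_i=0$, and hence $\omega_{i-1}=0$. Backward induction proves the claim.

\emph{Proof of (a).} If $\omega\in\mathcal K_{k,j}$, then $\omega_k\in\mathcal K_{0,j}=\{0\}$ by Steps 1 and 2, and $\omega=0$ by Step 3. The formula follows from \eqref{transport} and from \eqref{graph} applied to $\omega_k$.

\emph{Proof of (b).} First let $j=0$ and $f_i\notin\Lambda(\hat A_\star)$ for all $i$, so that $\hat r_k(\hat A_\star)$ is invertible. By \eqref{transport}, $P_y\omega=0$ if and only if $P_y\omega_k=0$. Step 3 then shows that $\omega\mapsto\omega_k$ maps $\ker\Gamma_{k,0}$ injectively into $\mathbb C^{\hat n}$. Since $\dim\ker\Gamma_{k,0}\ge\hat n$, this map is bijective. It carries $\mathcal K_{k,0}$ onto $\mathcal K_{0,0}$, so $\dim\ker\mathcal M_{k,0}=d$.

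Such shifts are dense among the admissible ones, and $\mathcal M_{k,0}$ depends continuously on the shifts. The nullity cannot decrease in a limit, so $\dim\ker\mathcal M_{k,0}\ge d$ for all admissible shifts. Finally, $\mathcal M_{k,j}$ is obtained from $\mathcal M_{k,0}$ by adding $j$ rows and $j$ columns. The order grows by $j$ and the rank by at most $2j$, which proves (b).
\end{proof}

\subsection*{D. The effect of random tangential steps}
\begin{lemma}\label{lem4}
Let $(A,B)$ be stabilizable, let $(\hat A,\hat C)$ be detectable, and let the tangential steps be random. With probability one, $\dim\mathcal K_{0,j}=\max(d-j,0)$ for all $j$, and $\|\mathcal M_{0,j}^{-1}\|\le\exp(O(j^2\log j))$ as $j\to\infty$.
\end{lemma}
\begin{proof}
The parameters are admissible almost surely. Write $\mathcal M_j=\mathcal M_{0,j}$, let $T,H,P_x,P_y$ belong to the data $(0,j)$, and let $(g,\hat g,u,\hat u)$ be the parameters of step $j+1$. By \eqref{VWQ} and \eqref{rows},
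\[
\mathcal M_{j+1}=\begin{bmatrix}\mathcal M_j&b\\a(\hat g)&-q(\hat g)\end{bmatrix},
\]
where the column $b$ does not depend on $(\hat g,\hat u)$, and
\[
a(z)=\begin{bmatrix}0&\hat uH(I-zT)^{-1}\end{bmatrix},\qquad
q(z)=\frac{\hat u\big[I+gz\,\hat C(I-z\hat A)^{-1}N(I-gA)^{-1}B\big]u}{1-gz}.
\]
In Steps 1 and 2, condition on the first $j$ tangential steps.

\emph{Step 1: a positive nullity drops by one.} Let $0\ne\omega\in\mathcal K_{0,j}$, and put $e(z)=H(I-zT)^{-1}\omega$. Suppose that $e\equiv0$. Then $HT^i\omega=0$ for all $i\ge0$, and \eqref{idy} gives $P_yT^i\omega=0$ for all $i\ge0$. The span of the vectors $T^i\omega$ therefore contains an eigenvector of $T$ annihilated by $H$ and $P_y$. This contradicts Lemma \ref{lem1}.

Hence $\hat ue(\hat g)\ne0$ almost surely. This number is the product of $a(\hat g)$ with the null vector $(P_x\omega,\omega)$ of $\mathcal M_j$. So $a(\hat g)$ is not in the row space of $\mathcal M_j$. The same argument for the transposed problem uses stabilizability of $(A,B)$, and shows that $b$ is almost surely not in the column space of $\mathcal M_j$. The rank therefore grows by two, and the nullity drops by one.

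\emph{Step 2: invertibility persists.} Let $\mathcal M_j$ be invertible. Then $\det\mathcal M_{j+1}=s(\hat g)\det\mathcal M_j$, where $s(z)=-q(z)-a(z)\mathcal M_j^{-1}b$. Since $\det(I-zT)=\det(I-z\hat A)\prod_{l\le j}(1-g_lz)$, the function
\[
\chi(z)=(1-gz)\det(I-zT)\,s(z)
\]
is a polynomial of degree at most $\hat n+j$. It does not depend on $\hat g$. At $z=1/g$ the term containing $\mathcal M_j^{-1}$ disappears, and
\begin{equation}
\chi(1/g)=-\det(I-g^{-1}\hat A)\;\hat u\Phi(g)u\;\prod_{l\le j}(1-g_l/g).\label{anchor}
\end{equation}
By Lemma \ref{lem2}, this is nonzero almost surely. Hence $\chi\not\equiv0$ and $s(\hat g)\ne0$ almost surely. Steps 1 and 2 prove the first assertion.

\emph{Step 3: a lower bound for $|s(\hat g)|$.} The value \eqref{anchor} does not involve $\mathcal M_j^{-1}$, which is what permits a bound for growing $j$. The constants in the $O$-terms below may be random, but they do not depend on $j$.

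The logarithm of the modulus of a nonzero rational function is integrable over any bounded box. The parameters of different steps have the same distribution. By the Borel--Cantelli lemma, any fixed nonzero rational function of the parameters of step $j+1$ therefore has modulus between $e^{-j}$ and $e^{j}$ for all large $j$, almost surely. In particular,
\begin{equation}
|\det(I-g^{-1}\hat A)\,\hat u\Phi(g)u|\ge e^{-O(j)},\qquad
\|(I-gA)^{-1}\|+\|(I-\hat g\hat A)^{-1}\|\le e^{O(j)}.\label{typical}
\end{equation}

Let $j\ge\max(d,1)$. The variables $g$ and $\hat g$ have density $2$. So $g$ lies within $j^{-3}$ of one of $g_1,\dots,g_j$ with probability at most $4j^{-2}$. Likewise, $\hat g$ lies within $j^{-3}$ of a zero of $\chi$ with probability at most $4(\hat n+j)j^{-3}$. These bounds are summable, so almost surely neither event occurs for large $j$. For such $j$, \eqref{anchor} and \eqref{typical} give
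\[
|\chi(1/g)|\ge e^{-O(j)}j^{-3j}.
\]
Since $|1/g-\hat g|\le4$, every zero $z_0$ of $\chi$ satisfies
\[
|1/g-z_0|\le|\hat g-z_0|+4\le(1+4j^3)\,|\hat g-z_0| .
\]
Factoring $\chi$ yields $|\chi(\hat g)|\ge(1+4j^3)^{-(\hat n+j)}|\chi(1/g)|$. Also $|(1-g\hat g)\det(I-\hat gT)|\le(1+\|\hat A\|)^{\hat n}$. Therefore $|s(\hat g)|\ge\exp(-O(j\log j))$.

\emph{Step 4: the inverse.} Multiply these bounds, starting from $\det\mathcal M_d\ne0$. The finitely many early factors are nonzero by Step 2, so
\[
|\det\mathcal M_j|\ge\exp(-O(j^2\log j)).
\]
By \eqref{typical}, the columns $v_l$ of $V$ and the rows $w_l$ of $W$, $l\le j$, have norm at most $e^{O(j)}$. The entries of $Q$ are $(\hat u_iu_l+\hat g_ig_lw_iNv_l)/(1-\hat g_ig_l)$, with denominators at least $7/16$. Thus $\|\mathcal M_j\|\le e^{O(j)}$, and
\[
\|\mathcal M_j^{-1}\|\le\frac{\|\mathcal M_j\|^{\,n+\hat n+j-1}}{|\det\mathcal M_j|}\le\exp(O(j^2\log j)).\qedhere
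\]
\end{proof}

\subsection*{E. Proof of Theorem \ref{th2}}
\emph{Statement 1.} By Lemma \ref{lem3}(b) and \eqref{Qinv}, the equality $t=Y(X_\star-X_{k,j})t$ holds on a subspace of dimension at least $d-j$. On that subspace, $\|(X_\star-X_{k,j})t\|\ge\|t\|/\|Y\|$. The max--min characterization of singular values gives the claim.

For the rest of the proof, fix an outcome for which the conclusions of Lemma \ref{lem4} hold. This event does not involve the block shifts. For $j\ge d$, let $Z_j$ be the leading $n\times\hat n$ block of $\mathcal M_{0,j}^{-1}$. Then \eqref{growth} holds.

\emph{Statement 2.} By Lemma \ref{lem3}(a), every $\omega=(t,\xi)\in\ker\Gamma_{k,j}$ satisfies
\[
P_x\omega=Z_{k,j}P_y\omega,\qquad t=P_y\omega+YP_x\omega=(I+YZ_{k,j})P_y\omega ,
\]
and $I+YZ_{k,j}$ is invertible by assumption. If $Q\xi=0$, then $\omega=(0,\xi)$ lies in $\ker\Gamma_{k,j}$, so $P_y\omega=0$. Hence $\omega\in\mathcal K_{k,j}=\{0\}$, and $Q$ is invertible. Comparing the two displayed identities with \eqref{Qinv} gives \eqref{error}.

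\emph{Statement 3.} Fix $\varrho\in(\rho,1)$ and put $\theta=(\varrho+\delta)/(1+\varrho\delta)$. For $|z|=\varrho$ and $|f|\le\delta$, one has $|z-\bar f|/|1-fz|\le\theta$. Since $\hat f_i-\overline{f_i}\to0$, the $i$th factors of $r_k$ and $\hat r_k$ are bounded on this circle by $\theta+o(1)$ as $i\to\infty$. Cauchy's integral formula gives
\[
\limsup_{k\to\infty}\|r_k(A_\star)\|^{1/k}\le\theta,\qquad \limsup_{k\to\infty}\|\hat r_k(\hat A_\star)\|^{1/k}\le\theta .
\]
By \eqref{growth}, $\|Z_{j_k}\|\le e^{o(k)}$. Thus $\limsup\|Z_{k,j_k}\|^{1/k}\le\theta^2<1$, and statement 2 applies for all large $k$. Letting $\varrho\downarrow\rho$ proves \eqref{rate}. Finally, invertibility of $I+NX$ and Schur stability of both closed-loop matrices hold in a neighborhood of $X_\star$. \qed

\subsection*{F. Remaining proofs}
\begin{proof}[Proof of Corollary \ref{cor}]
For each of the finitely many $\lambda\in\Lambda(A)$ with $|\lambda|\ge1$, the space $\{y:yA=\lambda y,\ yB=0\}$ has dimension at most $\gamma$. The map $y\mapsto yB_0$ is almost surely injective on it. So the padded pair $(A,B)$ is almost surely stabilizable, and in the same way the padded pair $(\hat A,\hat C)$ is almost surely detectable. Theorems \ref{th1} and \ref{th2} make no rank assumption on $B$ or $\hat C$. They therefore apply with $m+\gamma+\hat\gamma$ in place of $m$.

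Conversely, let $y\ne0$ satisfy $yA=\lambda y$ and $yB=0$ with $|\lambda|\ge1$. Then \eqref{VWQ} gives $yV(I-\lambda F)=0$. The matrix $I-\lambda F$ is invertible by the assumption preceding \eqref{VWQ}, so $yX=0$ for every iterate. If iterates converged to $X_\star$, then $yX_\star=0$ and $yA_\star=\lambda y(I+X_\star N)^{-1}=\lambda y$. This contradicts the stability of $A_\star$. Detectability follows by transposition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Regularity means that $Q$ and $\Sigma=Q+WNV$ are invertible. This holds trivially before the first step. Assume it holds before a step with parameters $(f,\hat f,U_0,\hat U_0)$, where $U_0=\hat U_0=I_m$ for a block step and $U_0,\hat U_0$ are the directions for a tangential step.

Almost surely, $f$ and $\hat f$ are admissible and have not occurred earlier. By \eqref{space}, the new data are then similar to the direct sum of the old data and $(fI,U_0,\hat fI,\hat U_0)$. In this realization, $Q$ is bordered with the corner
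\[
\frac{\hat U_0\big[I+f\hat f\,\hat C(I-\hat f\hat A)^{-1}N(I-fA)^{-1}B\big]U_0}{1-f\hat f}.
\]
The other new entries of $Q$, and those of $WNV$, are rational functions whose denominators are products of a polynomial in $f$ and a polynomial in $\hat f$. Take the Schur complement of the old block in the new $Q$ or the new $\Sigma$, multiply it by $1-f\hat f$, and put $\hat f=1/f$. In both cases the result is $\hat U_0\Phi(f)U_0$. By Lemma \ref{lem2}, the determinants of both Schur complements are therefore nonzero rational functions of the new parameters. They vanish with probability zero, and induction completes the proof.
\end{proof}

\begin{proof}[Proof that a stabilizing dual solution forces $d=0$]
The dual equation is $\Xi=\hat A\Xi S+N$, where $S=(I+B\hat C\Xi)^{-1}A$. Suppose that it has a solution with $S$ Schur stable, and put $D=I+X_\star\Xi$. Then $D=I+X_\star N+X_\star\hat A\Xi S$, and the identities for $A_\star$ and $N_\star$ in Part B give
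\[
A_\star D=A+(X_\star-B\hat C)\Xi S=DS,\qquad N_\star D=N+(\hat A-\hat A_\star)\Xi S=\Xi-\hat A_\star\Xi S .
\]
By \eqref{defect}, $YD-\Xi=\hat A_\star(YD-\Xi)S$, so $YD=\Xi$. Hence $(I-X_\star Y)D=I$, and $I-YX_\star$ is invertible.
\end{proof}

\end{document}
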